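# ON THE PRICE OF Φ-MIXING SAMPLES IN CHANCE CONSTRAINED STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Kaňková [6] bounded the errors of the empirical feasible set and optimal value of a chance constrained program, for independent and for Φ-mixing samples. Her two cases raise a general question: how many dependent observations are needed to achieve what $m$ independent ones achieve?

We answer it when the mixing coefficients lie below a known function Φ with $\sum_j\Phi^{1/2}(2^j)<\infty$, which allows logarithmic decay. In any model, every inner and outer inclusion that some estimate guarantees with probability 2/3 from $m$ independent observations is guaranteed by another estimate from $O(m\log m)$ dependent ones. This covers, with no loss of accuracy, the optimal value, the inclusions between probability levels and, for monotone constraints, the Hausdorff distance in the maximum norm. Any other metric is covered with the error doubled. For inclusions, the order $m\log m$ is the best possible in the worst case over models, already for two constraints in two variables and geometric mixing.

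## 1. INTRODUCTION

Let

- $\xi^k$, $k=0,\pm1,\dots$, be a strictly stationary sequence in the Euclidean space $E_l$,
- $P$ be the law of $\xi^1$, known only to belong to a family $\mathcal P$, called the model,
- $f:E_n^+\to E_l$ be a continuous mapping on the nonnegative orthant of $E_n$,
- $g(x,z)$ be a cost function.

For a level $\alpha$, the feasible set and the optimal value are

$$X_P(\alpha)=\{x\in E_n^+:P\{z:f(x)\le z\}\ge\alpha\},\qquad \operatorname{val}(P)=\inf_{x\in X_P(\alpha)}\int g(x,z)\,P(dz).$$

Following [6], we judge estimates $\hat X$ and $\hat v$ by the probabilities of the events

$$X_P(\alpha+t)\subset\hat X\subset X_P(\alpha-t),\tag{1}$$

$$\Delta[\hat X,X_P(\alpha)]\le t,\tag{2}$$

$$|\hat v-\operatorname{val}(P)|\le t,\tag{3}$$

where Δ is the Hausdorff distance.

For the empirical estimates, under regularity assumptions, [6] gives exponential bounds in the independent case and Chebyshev bounds in the Φ-mixing case. Guarantees of this kind were developed further by Luedtke and Ahmed [8] and Vogel [14]. Dependent samples are treated in [15] for sample average approximation with summable mixing coefficients, and in [7] for scenario programs. In statistics, Deb and Mukherjee [3] recover the independent rates for certain empirical processes under slow mixing, and [12] does so up to a logarithm for the missing mass of a Markov chain. These papers analyse particular estimates. Nobel and Dembo [11] transfer uniform laws of large numbers to mixing sequences, without a rate.

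The standard way to transfer an *arbitrary* estimate is to keep $m$ widely spaced observations out of $N$, as in the blocking method of Yu [17]. This requires $m\Phi(N/m)$ to be small. It takes $N$ of order $m^{1+1/a}$ when $\Phi(k)\asymp k^{-a}$, and $N$ exponential in $m^{1/3}$ when $\Phi(k)\asymp(\log k)^{-3}$.

We prove that $N$ of order $m\log m$ suffices in both examples, and whenever Ibragimov's condition [5]

$$\sum_{j\ge0}\Phi^{1/2}(2^j)<\infty\tag{4}$$

holds. No density, entropy or stability assumption is made on the model or on the estimate. The new estimate uses the model, the accuracy and Φ, and it need not be the empirical one. We also construct discrete models in which the logarithm is necessary for (1) and (2). Thus the worst-case price of dependence has the same order for geometric mixing as for the slowest rates allowed by (4).

## 2. SOME AUXILIARY DEFINITIONS

**Definition 1.** For nonempty $X,X'\subset E_n^+$ put

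$$\Delta[X,X']=\max\Big\{\sup_{x\in X}\inf_{x'\in X'}\|x-x'\|_\infty,\ \sup_{x'\in X'}\inf_{x\in X}\|x-x'\|_\infty\Big\}.$$

The paper [6] uses the Euclidean norm here. That version is covered by assertion 4 of Corollary 1.

**Definition 2.** Let $\Phi:\mathbb N\to[0,1]$ be nonincreasing. The class $\mathcal Q(\Phi)$ consists of the laws $Q$ of strictly stationary sequences such that, for every $k\ge1$,

$$|Q(A\cap B)-Q(A)Q(B)|\le\Phi(k)Q(A),\qquad A\in\sigma(\xi^j:j\le0),\quad B\in\sigma(\xi^j:j\ge k).$$

We write $P_Q$ for the marginal law of $Q$.

An *estimate* is any mapping of the observations. "With probability at least $p$" means on a Borel set of samples having at least that probability.

**Definition 3.** An *inclusion problem* consists of a model $\mathcal P$ and subsets $L(P)\subset U(P)$, $P\in\mathcal P$, of a fixed set. A set-valued estimate $T$ is *correct* for $P$ when $L(P)\subset T\subset U(P)$.

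We use three standard facts.

**(F1)** Under $Q\in\mathcal Q(\Phi)$, the conditional law of $(\xi^j)_{j\ge k}$ given any collection of the variables $\xi^j$, $j\le0$, is almost surely within $\Phi(k)$ of its unconditional law in total variation. This follows by applying Definition 2 to a countable generating algebra.

**(F2)** If $Y$ and $Y'$ are square integrable functions of $(\xi^j)_{j\le0}$ and $(\xi^j)_{j\ge k}$, respectively, then $|\operatorname{cov}(Y,Y')|\le2\Phi^{1/2}(k)\|Y\|_2\|Y'\|_2$; see [1, Section 20].

**(F3)** (Hoeffding [4].) A symmetric Borel function $\psi:E_l^m\to[0,1]$ has the expansion

$$\psi(z)=\sum_{D\subset\{1,\dots,m\}}h_{|D|}(z_D),\qquad h_0=\int\psi\,dP^m.$$

For $k\ge1$, the function $h_k$ is symmetric and has zero $P$-integral in each variable. Moreover, $|h_k|\le2^k$ and $\binom mk\|h_k\|^2\le1$, where the norm is that of $L^2(P^k)$.

## 3. MAIN RESULTS

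### a) Upper Bound

The first theorem says that any two laws which plausibly explain a dependent sample share a subsample that is typical of independent sampling under both.

**Theorem 1.** *Let Φ satisfy (4). There is a constant $C=C(\Phi)$ with the following property. Let $m\ge1$ and $N\ge Cm\log(2m)$. To every $Q\in\mathcal Q(\Phi)$ and every Borel set $A\subset E_l^m$ with $P_Q^m(A)\ge2/3$ one can assign a Borel set $\mathcal A(Q,A)\subset E_l^N$ such that*

1. *under $Q$, the sample $(\xi^1,\dots,\xi^N)$ belongs to $\mathcal A(Q,A)$ with probability at least*

$$1-\exp\Big[-\frac N{Cm\log(2m)}\Big];\tag{5}$$

2. *if $z\in\mathcal A(Q,A)\cap\mathcal A(Q',A')$, then $(z_{j_1},\dots,z_{j_m})\in A\cap A'$ for some distinct indices $j_1,\dots,j_m$.*

**Theorem 2.** *Let Φ, $C$, $m$, $N$ be as in Theorem 1. Suppose that an inclusion problem has an estimate based on $m$ independent observations that is correct with probability at least $2/3$ for every $P\in\mathcal P$. Then it has an estimate based on $\xi^1,\dots,\xi^N$ that is correct with probability at least (5) for every $Q\in\mathcal Q(\Phi)$ with $P_Q\in\mathcal P$.*

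**Corollary 1.** *For fixed $t>0$, Theorem 2 also holds when correctness means any one of the following:*

1. *the event (1);*
2. *the event (2), provided $f$ is componentwise nondecreasing and the sets $X_P(\alpha)$ are nonempty;*
3. *the event (3), provided the optimal values are defined and finite;*
4. *error at most $t$ in the hypothesis and at most $2t$ in the conclusion, for a parameter $\vartheta(P)$ with values in an arbitrary metric space.*

For example, a rate $m^{-b}$ attainable from independent samples, in any metric, yields the rate $(N/\log N)^{-b}$ under (4). The constant $C$ depends neither on the model nor on the dimensions.

### b) Lower Bound

**Theorem 3.** *Let $\alpha\in(0,1)$, $\rho\in(0,1/2]$, $n=l=2$ and $f(x)=x$. There is $c=c(\rho)>0$ such that, for every sufficiently large $m$, one can find $t>0$ and a finite model $\mathcal P$ of finitely supported laws with the following properties.*

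1. *Some estimate based on $m$ independent observations satisfies both (1) and $\Delta[\hat X,X_P(\alpha)]\le1$ with probability at least $0.9$, for every $P\in\mathcal P$.*
2. *For every estimate $\hat X$ based on $N\le cm\log m$ observations, there is a stationary sequence with marginal $P\in\mathcal P$ and mixing coefficients at most $\rho^k$ under which, with probability at least $0.4$, we have $\Delta[\hat X,X_P(\alpha)]\ge2$ and (1) fails.*

Let $N_\Phi(m)$ be the least $N$ with the following property: every inclusion problem solvable with probability $2/3$ from $m$ independent observations is solvable with probability $2/3$ from $N$ observations, uniformly over the laws in $\mathcal Q(\Phi)$ with marginal in the model.

**Corollary 2.** *If Φ satisfies (4) and $\Phi(k)\ge\rho^k$ for some $\rho>0$ and all $k$, then*

$$N_\Phi(m)\asymp m\log m\qquad(m\to\infty).$$

*The same is true if only the problems in assertion 1, or only those in assertion 2, of Corollary 1 are admitted.*

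The proofs are in the Appendix. The plan for Theorem 1 is as follows. Each law $Q$ marks the observations that depend too strongly on the past and gives each an interval of influence. For two laws we merge the markings. We then draw a subsample in which no observation lies in the interval of another, while all indices keep the same inclusion probability. The second law may be chosen after seeing the data, so the subsample must be typical *simultaneously for all* sparse enlargements of the true marking. This is Lemma 6. Subsampling is used against data-dependent choices in a different setting by Blanc and Valiant [2].

## 4. APPENDIX

Put $\kappa=10^{-5}$ and $\gamma=10^{-8}$. By (4), we can fix an integer $q$ such that

$$\phi_i:=\Phi(q2^{\lfloor i/2\rfloor})\quad\text{satisfy}\quad\sum_{i\ge0}\phi_i^{1/2}\le\gamma.$$

In particular, $\sum\phi_i\le\gamma^2$. The constants $C_1,C_2,C_3$ below are absolute.

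Let $M=2^J$, $J\ge1$. We use a Cantor-like set of times, as in [10]. Put $k_0=1$ and $k_j-k_{j-1}=q2^{\lfloor i/2\rfloor}$, where $2^i$ is the largest power of two dividing $j$. Since $\sum_{i\ge0}2^{\lfloor i/2\rfloor-i-1}=3/2$, we have $k_{M-1}\le3qM/2$.

Fix $Q\in\mathcal Q(\Phi)$, and write

$$P=P_Q,\qquad\eta_j=\xi^{k_j}\quad(0\le j<M),\qquad\mathcal F_s=\sigma(\eta_j:j<s).$$

A *node of level $i$* is a set $\{a2^i,\dots,(a+1)2^i-1\}\subset\{0,\dots,M-1\}$ with $a$ an integer. The nodes form a binary tree, and $s(v)$ denotes the first element of the node $v$. Put $\varphi(0)=0$ and $\varphi(s)=\Phi(k_s-k_{s-1})$. Then $\varphi(s)\le\phi_0$ for all $s$, and $\varphi(s(v))\le\phi_i$ if $v$ has level $i$.

For $s\le j$, let $K_{s,j}$ be the conditional law of $\eta_j$ given $\mathcal F_s$. Choose a set $B_{s,j}\subset E_l$, jointly measurably in the past, such that

$$K_{s,j}\ge2P\ \text{ on }B_{s,j},\qquad K_{s,j}\le2P\ \text{ off }B_{s,j}.$$

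A measurable version of $dK_{s,j}/d(K_{s,j}+P)$ provides such sets. We take $B_{0,j}=\emptyset$.

**Lemma 1.** *Let $W_s$ be the number of $j\ge s$ with $\eta_j\in B_{s,j}$. Almost surely,*

$$\sum_{j\ge s}P(B_{s,j})\le2\varphi(s),\qquad\mathsf E[W_s\mid\mathcal F_s]\le4\varphi(s),\qquad\mathsf E[W_s^2\mid\mathcal F_s]\le7\varphi(s).$$

**Proof.** Condition on $\mathcal F_s$, so that the sets are fixed, and write $\varphi=\varphi(s)$. By (F1),

$$P(B_{s,j})\le K_{s,j}(B_{s,j})-P(B_{s,j})\le\varphi.$$

We show by induction on $r$ that $\beta=\sum_{j=s}^rP(B_{s,j})\le2\varphi$. The induction hypothesis and the last inequality give $\beta\le3\varphi$.

Let $W$ count the hits $\eta_j\in B_{s,j}$ with $s\le j\le r$. By (F1), a first hit occurs with probability at most $\beta+\varphi$. After any hit, another occurs with conditional probability at most $\beta+\phi_0\le1/4$. Hence $\mathsf P(W\ge k)\le(\beta+\varphi)4^{1-k}$, and

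$$2\beta\le\mathsf EW\le\tfrac43(\beta+\varphi).$$

Thus $\beta\le2\varphi$. The tail bound $3\varphi\,4^{1-k}$ now gives both moment estimates. □

Call $j\in v$ *exceptional in $v$* if $\eta_j\in B_{s(v),j}$. Let $O_v$ be the set of the remaining elements of $v$.

**Lemma 2.** *Almost surely, for every node $v$ and every bounded Borel function $h$ with $\int h\,dP=0$,*

$$\mathsf E\Big[\Big(\sum_{j\in O_v}h(\eta_j)\Big)^2+\sum_{j\in O_v}h(\eta_j)^2\ \Big|\ \mathcal F_{s(v)}\Big]\le C_1|v|\,\|h\|^2.$$

**Proof.** We combine Ibragimov's doubling argument [5] with the Hoffmann-Jørgensen argument, which was adapted to Φ-mixing by Peligrad [13]. Let $\|h\|=1$.

Applying (F2) to the two children of each node gives, by induction,

$$\mathsf E\Big(\sum_{j\in w}h(\eta_j)\Big)^2\le|w|\prod_i(1+\phi_i^{1/2})\le2|w|$$

for every node $w$. A final segment of $v$ is a disjoint union of nodes of different levels. The sum of $h(\eta_j)$ over it therefore has $L^2$ norm at most $5|v|^{1/2}$.

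Now condition on $\mathcal F_{s(v)}$, and put

$$Y_j=h(\eta_j)1\{j\in O_v\},\qquad R_r=\sum_{j\in v,\,j\ge r}Y_j,\qquad x=50|v|^{1/2}.$$

With the sets $B_{s(v),j}$ held fixed, the unconditional probability of hitting one of them is at most $2\phi_0$, by Lemma 1. Chebyshev's inequality and (F1) thus give, for $r\ge s(v)$,

$$\mathsf P(|R_r|>x\mid\mathcal F_r)\le0.01+3\phi_0\le1/40.$$

Stopping at the first $r'$ with $|R_r-R_{r'}|>2x$ and applying this bound at both $r$ and $r'$, we get

$$\mathsf P\Big(\max_{r'\ge r}|R_r-R_{r'}|>2x\ \Big|\ \mathcal F_r\Big)\le1/39<1/32.$$

Let $Z$ be the largest absolute value of an initial partial sum of the $Y_j$, and let $Y=\max|Y_j|$. Stopping when the absolute partial sum first exceeds $y$ yields

$$\mathsf P(Z>2y+2x)\le\mathsf P(Y>y)+\tfrac1{32}\mathsf P(Z>y).$$

Multiply by $2y$ and integrate over $y>0$. This gives $\frac14\mathsf E(Z-2x)_+^2\le\mathsf EY^2+\frac1{32}\mathsf EZ^2$.

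By the choice of $B_{s(v),j}$, we have $\mathsf EY^2\le\sum\mathsf EY_j^2\le2|v|$. Since $Z^2\le2(Z-2x)_+^2+8x^2$,

$$\mathsf EZ^2\le16|v|+\tfrac14\mathsf EZ^2+8x^2.$$

The assertion follows with $C_1=3\cdot10^4$. The null sets involved do not depend on $h$. □

A *marking* is a family $I=(I_j)_{0\le j<M}$ of nodes with $j\in I_j$. Put

$$d_j=\#\{k:j\in I_k\},\qquad\nu_v=\#\{j\in v:I_j\not\subset v\}.$$

The marking is *sparse* if

$$\max_jd_j\le J,\qquad\sum_v|v|\nu_v^2\le\kappa^2M/4.$$

It is *admissible* if these inequalities hold with $2J$ and $\kappa^2M$ on the right. Two nodes containing $j$ are nested, so the union $(I_j\cup I'_j)_j$ of two sparse markings is an admissible marking. We write $I\ge I'$ if $I_j\supset I'_j$ for all $j$.

The law $Q$ defines a marking $I^Q$ as a Borel function of the sample. Let $I_j^Q$ be the parent of the largest node in which $j$ is exceptional, and let $I_j^Q=\{j\}$ if there is no such node. No index is exceptional in the root. By construction,

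$$I\ge I^Q\ \text{ and }\ I_j\subset v\quad\Longrightarrow\quad j\in O_v.\tag{6}$$

**Lemma 3.** *The marking $I^Q$ is sparse with probability at least $0.999$.*

**Proof.** Let $e_w=|w\setminus O_w|$. By Lemma 1, $\mathsf Ee_w^2\le7\phi_i$ for $w$ of level $i$. Every index counted by $\nu_v$ is exceptional in some $w\supset v$. Minkowski's inequality therefore gives

$$\Big(\mathsf E\sum_{|v|=2^i}\nu_v^2\Big)^{1/2}\le\sum_{i'\ge i}\Big(\mathsf E\sum_{|w|=2^{i'}}e_w^2\Big)^{1/2}\le\frac{(7\phi_iM2^{-i})^{1/2}}{1-2^{-1/2}}.$$

Hence $\mathsf E\sum_v|v|\nu_v^2\le82\gamma^2M$, and the second condition of sparseness fails with probability at most $328\gamma^2/\kappa^2$.

Next fix an index $a$. Consider the $2J$ nodes $w$ whose parent contains $a$; there are two of each level below $J$. Call $j$ a hit if it is exceptional in one of them. Then $d_a-1$ is at most the number of hits.

We bound the expected number of hits $j\ge r$, given $\mathcal F_r$. A node with $s(w)\ge r$ contributes at most $4\varphi(s(w))$, by Lemma 1. For the nodes with $s(w)<r$, the sets $B_{s(w),j}$ are already determined, and

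$$K_{r,j}\Big(\bigcup_wB_{s(w),j}\Big)\le K_{r,j}(B_{r,j})+2\sum_wP(B_{s(w),j}).$$

Summing over $j$ and using Lemma 1, we find that the total is at most $4\phi_0+8\sum\phi_i\le12\gamma^2$.

Each successive hit thus occurs with conditional probability at most $12\gamma^2$, so $\mathsf P(d_a>J)\le(12\gamma^2)^J$. A union bound over the $2^J$ values of $a$ shows that the first condition fails with probability at most $24\gamma^2$. □

For an admissible marking $I$ we draw a random set of indices $S$ by a compensated form of Matérn's hard-core thinning [9]. Put

$$\theta=\frac1{8J},\qquad\lambda=\theta M.$$

1. Make each index a candidate, independently, with probability $2\theta$.
2. Delete every candidate $j$ that lies in $I_k$ for another candidate $k$.
3. Retain each remaining $j$, independently, with probability $\frac12(1-2\theta)^{1-d_j}$.

The last number is at most one, because $(1-2\theta)^{2J}\ge1/2$. We write $\mathsf E_I$ for expectation over this draw, with the sample fixed.

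Call $j$ *free* if $I_j=\{j\}$ and $d_j=1$. A free index belongs to $S$ with probability $\theta$, independently of all other indices. The number of indices that are not free is at most

$$\sum_{k:|I_k|>1}|I_k|\le2\sum_v|v|\nu_v\le2\kappa^2M.\tag{7}$$

For a nonempty set $D$ of indices and $j\in D$, let $v_j$ be the largest node with $v_j\cap D=\{j\}$. We call $\mathcal V=\{v_j:j\in D\}$ the *pattern* of $D$. Its members are disjoint. Unless it consists of the root alone, the sibling of each member contains a member. It follows that the sets with pattern $\mathcal V$ are exactly those formed by choosing one index from each member of $\mathcal V$.

**Lemma 4.** *For an admissible marking $I$ there are numbers $0\le c_{\mathcal V}\le(2\theta)^{|\mathcal V|}$ such that*

$$G(y):=\mathsf E_I\prod_{j\in S}(1+y_j)=1+\sum_{\mathcal V}c_{\mathcal V}\prod_{v\in\mathcal V}\ \sum_{j:\,I_j\subset v}y_j,$$

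*where the outer sum runs over all patterns.*

**Proof.** The coefficient of $\prod_{j\in D}y_j$ is the probability that $D\subset S$. It vanishes unless $I_j\cap D=\{j\}$, that is, $I_j\subset v_j$, for all $j\in D$. In that case it equals

$$\theta^{|D|}(1-2\theta)^{-\sum_k(|I_k\cap D|-1)_+}.$$

If $I_k$ lies inside a member of the pattern, its term in the exponent is zero. Otherwise $|I_k\cap D|$ is the number of members contained in $I_k$. So the expression depends only on the pattern. The sum in the exponent is at most $\sum_{j\in D}d_j\le2J|D|$, which gives the bound. □

For nonnegative weights $a=(a_v)$, put $F(a)=1+\sum_{\mathcal V}\prod_{v\in\mathcal V}a_v$.

**Lemma 5.** *Let $\sigma$, $y_j$, $\nu_v$ be nonnegative numbers with $\nu_{\rm root}=0$ and $\sum_v|v|\nu_v^2\le M$. If*

$$a_v=b_v+\sum_{j\in v}y_j,\qquad b_v=\sigma|v|^{1/2}(1+\nu_v),$$

*then $F(a)\le2\exp\big[400\big(\sum_jy_j+J\sigma^2M\big)\big]$.*

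**Proof.** Let $Z_v$ be the contribution to $F(a)$ of the patterns of sets $D\subset v$ with $|D|\ge2$. It is zero for a leaf. If $v$ has children $v'$ and $v''$, then

$$Z_v=Z_{v'}+Z_{v''}+(a_{v'}+Z_{v'})(a_{v''}+Z_{v''}).$$

In terms of $Y_v=1+\sum_{j\in v}y_j+Z_v$, this reads

$$Y_v=Y_{v'}Y_{v''}+b_{v'}(Y_{v''}-1)+b_{v''}(Y_{v'}-1)+b_{v'}b_{v''}.$$

Put $\zeta_v=\log Y_v\ge0$. Since $1-1/Y_v\le\min(1,\zeta_v)$,

$$\zeta_v\le\zeta_{v'}+\zeta_{v''}+b_{v'}\min(1,\zeta_{v''})+b_{v''}\min(1,\zeta_{v'})+b_{v'}b_{v''}.$$

Let the children have level $i$, and put $\sigma_i=\sigma2^{i/2}$. We use the inequalities

$$\sigma_i\min(1,\zeta)\le\sigma_i1\{\sigma_i\le1\}\zeta+\sigma_i^2,\qquad\sigma_i\nu\min(1,\zeta)\le\zeta/J+J\sigma_i^2\nu^2,$$

and $b_{v'}b_{v''}\le\sigma_i^2(2+\nu_{v'}^2+\nu_{v''}^2)$. They give

$$\zeta_v\le\big(1+\sigma_i1\{\sigma_i\le1\}+1/J\big)(\zeta_{v'}+\zeta_{v''})+\sigma_i^2\big(4+2J\nu_{v'}^2+2J\nu_{v''}^2\big).$$

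The product of the leading factors over all levels is at most $\exp[1+(1-2^{-1/2})^{-1}]<90$. The additive terms sum to at most $4J\sigma^2M$ over the tree, and $\zeta_{\{j\}}\le y_j$. Therefore

$$\zeta_{\rm root}\le90\Big(\sum_jy_j+4J\sigma^2M\Big).$$

Finally, $F(a)=Y_{\rm root}+\sigma M^{1/2}\le2Y_{\rm root}\,e^{\sigma^2M}$. □

For a Borel set $A\subset E_l^m$, let $\Psi_A(I)$ be the probability, with the sample fixed, that $|S|\ge m$ and that $m$ indices drawn uniformly without replacement from $S$ give a point $(\eta_{j_1},\dots,\eta_{j_m})$ of $A$. This quantity does not involve $Q$.

**Lemma 6.** *If $\lambda\ge C_3m$, then*

$$\mathsf E\max_I\big|\Psi_A(I)-P^m(A)\big|\le10^{-3}.$$

*The maximum is over all admissible $I\ge I^Q$, and is zero if there are none.*

**Proof.** *Step 1: expansion.* Apply (F3) to the symmetrized indicator of $A$. For $1\le k\le m$ and $0\le u\le1$, put

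$$G_k(u)=\mathsf E_I\sum_{D\subset S,\,|D|=k}u^k(1-u)^{|S|-k}h_k(\eta_D).$$

We have $k\int_0^1u^{k-1}(1-u)^{s-k}du=\binom sk^{-1}$ for $s\ge k$. Averaging (F3) over the $m$-element subsets of $S$ therefore gives

$$\Big|\Psi_A(I)-P^m(A)-\sum_{k=1}^m\binom mk\,k\int_0^1G_k(u)\frac{du}u\Big|\le3^m\,\mathsf P_I(|S|<m)\le9^me^{-\lambda/4}.\tag{8}$$

The first inequality uses $|h_k|\le2^k$ on the event $|S|<m$. The second uses $\mathsf P_I(|S|<m)\le e^m\mathsf E_Ie^{-|S|}$ and the fact that the number $M_0$ of free indices is at least $3M/4$, by (7).

Introduce formal variables $z_j$. Let $\mathcal L$ be the linear functional sending $\prod_{j\in D}z_j$ to $h_k(\eta_D)$ if $|D|=k$, and to zero otherwise. Then $G_k(u)=\mathcal LG(u(z-1))$. Each free index contributes the separate factor $1+\theta y_j$ to $G(y)$, so

$$G_k(u)=(1-\theta u)^{M_0}\,\mathcal LG(y),\qquad y_j=\begin{cases}uz_j/(1-\theta u)&\text{if }j\text{ is free},\\ uz_j-u&\text{otherwise}.\end{cases}\tag{9}$$

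Let $r_v$ be the number of indices in $v$ that are not free. By (6),

$$\sum_{j:\,I_j\subset v}y_j=u\sum_{j\in O_v}z_j+\sum_{j\in O_v}\beta_{v,j}z_j-ur_v',\qquad0\le r'_v\le r_v.\tag{10}$$

Here $\beta_{v,j}=-u$ for at most $\nu_v$ indices, and $|\beta_{v,j}|\le2\theta u^2$ for the others. Hence the coefficient vector $(u,(\beta_{v,j})_j)$ has Euclidean norm at most

$$u\big(1+\nu_v^{1/2}+2\theta u|v|^{1/2}\big).\tag{11}$$

*Step 2: random variables that do not depend on $I$.* Define the measures

$$\Lambda_{v,*}=\sum_{j\in O_v}\delta_{\eta_j},\qquad\Lambda_{v,j}=1\{j\in O_v\}\delta_{\eta_j}\quad(j\in v).$$

For a family $\mathcal W$ of $k$ disjoint nodes, define $H_{\mathcal W}\ge0$ by

$$H_{\mathcal W}^2=\prod_{v\in\mathcal W}(C_1|v|)^{-1}\sum_{(j_v)}\Big(\int h_k\,d\bigotimes_{v\in\mathcal W}\Lambda_{v,j_v}\Big)^2,$$

where each $j_v$ runs over $v\cup\{*\}$. We claim that

$$\mathsf EH_{\mathcal W}^2\le\|h_k\|^2.\tag{12}$$

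Let $v$ be the last node of $\mathcal W$. Integrating $h_k$ against the measures of the other nodes leaves a bounded function of one variable, with zero $P$-integral, that is determined by $\mathcal F_{s(v)}$. Lemma 2 bounds the conditional expectation of the sum over $j_v$ by $C_1|v|$ times the $P$-integral of its square. Fix the integration variable and repeat with the preceding node. After $k$ steps we obtain (12).

*Step 3: the maximum over $I$.* Let $u>0$, and put

$$\sigma=\kappa\theta u^{1/2},\qquad\omega'_v=\kappa\theta u|v|,\qquad\omega_v=\sigma|v|^{1/2}+\omega'_v,$$

$$p_v=\omega_v+\sigma(|v|\nu_v)^{1/2},\qquad p'_v=2\theta ur_v,\qquad C_2=4C_1/\kappa^2.$$

The product of (11) and $2\theta(C_1|v|)^{1/2}$ is at most $(C_2u)^{1/2}p_v$.

Insert (10) into Lemma 4 and expand. Denote by $\mathcal W$ the family of nodes at which the linear part of (10) is taken. By (9) and the Cauchy–Schwarz inequality in the indices $(j_v)$,

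$$|G_k(u)|\le e^{-3\lambda u/4}(C_2u)^{k/2}\sum_{\mathcal V}\ \sum_{\mathcal W\subset\mathcal V,\,|\mathcal W|=k}H_{\mathcal W}\prod_{v\in\mathcal W}p_v\prod_{v\in\mathcal V\setminus\mathcal W}p'_v.$$

A second application of the Cauchy–Schwarz inequality bounds the double sum by $(\Sigma_1\Sigma_2)^{1/2}$, where

$$\Sigma_1=F\Big(\frac{p^2}{\omega}+\frac{p'^2}{\omega'}\Big),\qquad\Sigma_2=\sum_{\mathcal V}\ \sum_{\mathcal W\subset\mathcal V,\,|\mathcal W|=k}H_{\mathcal W}^2\prod_{v\in\mathcal W}\omega_v\prod_{v\in\mathcal V\setminus\mathcal W}\omega'_v.$$

Since $r_v\le|v|$,

$$\frac{p_v^2}{\omega_v}+\frac{p_v'^2}{\omega'_v}\le2\sigma|v|^{1/2}(1+\nu_v)+2\kappa\theta u|v|+\frac{4\theta u}\kappa r_v.$$

The right side has the form required by Lemma 5, with $2\sigma$ in place of $\sigma$. By (7), its additive part has total mass at most $10\kappa\lambda u$. Also $J(2\sigma)^2M=\kappa^2\lambda u/2$. Consequently, for every admissible $I$,

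$$\Sigma_1\le2e^{4400\kappa\lambda u}\le2e^{\lambda u/4}.$$

The variable $\Sigma_2$ does not depend on $I$. By (12) and Lemma 5,

$$\mathsf E\Sigma_2\le\|h_k\|^2F(\omega+\omega')\le2e^{\lambda u/4}\|h_k\|^2.$$

Combining these estimates, we get

$$\mathsf E\max_I|G_k(u)|\le2(C_2u)^{k/2}e^{-\lambda u/2}\|h_k\|.$$

*Step 4: summation.* Integrate over $u$, using $k\Gamma(k/2)\le2k^{k/2}$ and $\binom mk\|h_k\|\le(em/k)^{k/2}$. Then (8) gives

$$\mathsf E\max_I|\Psi_A(I)-P^m(A)|\le4\sum_{k\ge1}\Big(\frac{2eC_2m}\lambda\Big)^{k/2}+9^me^{-\lambda/4}.$$

This is at most $10^{-3}$ if $C_3$ is large enough. □

**Proof of Theorem 1.** Take the least $J\ge1$ with $2^J/(8J)\ge C_3m$. Then $M=2^J$ is at most an absolute multiple of $m\log(2m)$.

Call a segment of $2qM$ consecutive observations *good for* $(Q,A)$ if its marking $I^Q$ is sparse and $\Psi_A(I)>1/2$ for every admissible $I\ge I^Q$. By Lemmas 3 and 6 and Markov's inequality, a segment fails to be good with probability at most $0.007$.

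Cut the sample into $r=\lfloor N/(2qM)\rfloor$ segments. Let $\mathcal A(Q,A)$ be the set of samples in which more than half of the segments are good. The observations used in different segments are at least $q$ time units apart. By (F1), a segment therefore fails with probability at most $0.007+\phi_0\le1/40$, conditionally on the outcomes of the earlier ones. So $\mathcal A(Q,A)$ has probability at least

$$1-2^r40^{-r/2}\ge1-e^{-r}.$$

Choosing $C$ so that $Cm\log(2m)\ge4qM$ for all $m$ proves assertion 1.

If $z\in\mathcal A(Q,A)\cap\mathcal A(Q',A')$, some segment is good for both pairs. On that segment, the union $I$ of $I^Q$ and $I^{Q'}$ is admissible. Hence $\Psi_A(I)>1/2$ and $\Psi_{A'}(I)>1/2$. These are the probabilities of two events in the same random draw, so the events intersect. This proves assertion 2. □

**Proof of Theorem 2.** Let $T$ be the given estimate. For $P\in\mathcal P$, choose a Borel set $A_P$ with $P^m(A_P)\ge2/3$ on which $T$ is correct. Say that the sample $z$ *accepts* $Q\in\mathcal Q(\Phi)$ if $P_Q\in\mathcal P$ and $z\in\mathcal A(Q,A_{P_Q})$. Define

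$$\hat T(z)=\bigcup\{L(P_Q):z\text{ accepts }Q\}.$$

The true law $Q$ is accepted with probability at least (5), and then $L(P_Q)\subset\hat T(z)$. For any other accepted $Q'$, Theorem 1 supplies a point $y\in A_{P_Q}\cap A_{P_{Q'}}$. Thus $L(P_{Q'})\subset T(y)\subset U(P_Q)$, and so $\hat T(z)\subset U(P_Q)$. □

**Proof of Corollary 1.** Assertion 1 is a special case of Theorem 2.

For assertion 2, note that $X=X_P(\alpha)$ is a closed lower subset of $E_n^+$. Put $\pi(x)=((x_i-t)_+)_{i\le n}$. A point $x$ is within distance $t$ of a closed lower set exactly when $\pi(x)$ belongs to that set. Hence, if $\Delta[T,X]\le t$, the smallest closed lower set $T'$ containing $T$ satisfies

$$\pi(X)\subset T'\subset\pi^{-1}(X).$$

Conversely, any set between $\pi(X)$ and $\pi^{-1}(X)$ is within Hausdorff distance $t$ of $X$. Theorem 2 applies to these inclusions.

For assertion 3, take $L(P)=(-\infty,\operatorname{val}(P)-t]$ and $U(P)=(-\infty,\operatorname{val}(P)+t]$. Represent the given estimate by a half-line, and report the supremum of $\hat T$.

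For assertion 4, report $\vartheta(P_{Q'})$ for any accepted $Q'$. If the true law $Q$ is accepted, then $\vartheta(P_Q)$ and $\vartheta(P_{Q'})$ are both within $t$ of some common value $T(y)$. □

**Proof of Theorem 3.** We use Le Cam's two-point argument with matched moments, a device familiar from, for example, [16].

*Step 1: a Markov chain.* Let $K$ be the largest integer with $\frac14(\rho/2e)^K\ge10m^{-1/2}$. For large $m$, it is at least a positive multiple of $\log m$. It suffices to treat $N=\lfloor Km/100\rfloor$.

For the types $i=0,\dots,K$, put

$$\rho_i=\frac{\rho i}K,\qquad\chi_i=(-1)^{K-i},\qquad w_i=\frac1{W(1-\rho_i)}\binom Ki,$$

where $W\le2^{K+1}$ makes $\sum w_i=1$.

The states of the chain are pairs $(i,a)$ with a label $a\in\{1,\dots,R\}$. At each step the chain stays in place with probability $\rho_i$. Otherwise it starts a new run, with a type drawn from $w$ and an independent uniform label. Every row of the transition matrix dominates $1-\rho$ times this restart law. Hence the stationary chain has mixing coefficients at most $\rho^k$.

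A new run has type $i$ and length $\ell$ with probability $W^{-1}\binom Ki\rho_i^{\ell-1}$. Put

$$\epsilon_\ell=W^{-1}\sum_i\chi_i\binom Ki\rho_i^{\ell-1},\qquad p=\sum_{\ell\ge1}\epsilon_\ell.$$

The sum $\sum_i\chi_i\binom Kii^{\ell-1}$ counts the surjections of an $(\ell-1)$-element set onto a $K$-element set. Therefore

$$\epsilon_\ell\ge0,\qquad\epsilon_\ell=0\ \text{ for }\ell\le K,\qquad\epsilon_{K+1}\ge\tfrac12(\rho/2e)^K.$$

The stationary mean $\mu$ of the sign $\chi$ equals $\sum\ell\epsilon_\ell$ divided by the mean run length, which is at most 2. Consequently,

$$\mu\ge Kp/2,\qquad m\mu\ge m\mu^2\ge100.\tag{13}$$

*Step 2: typical independent samples.* The unknown parameter is an injection $\tau$ of the states into an alphabet $\{1,\dots,R'\}$, and each state is observed through its symbol. Let $A_\tau$ consist of the $m$-tuples of distinct symbols in the range of $\tau$ whose signs, decoded by $\tau$, sum to at least $m\mu/2$.

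By (13) and Chebyshev's inequality, $m$ independent stationary symbols belong to $A_\tau$ with probability at least $0.96-m^2/R$. Take $R\ge100\max(m,N)^2$.

*Step 3: two incompatible explanations of one trajectory.* For each length $\ell$, the probability of a positive run exceeds that of a negative run by $\epsilon_\ell$. We can therefore couple two new runs so that they have the same length and opposite signs, except on an event of probability $p$ on which both signs are positive.

Construct two stationary chains as follows. Their first runs are identical. All later pairs of runs are independent copies of this coupling, with a common uniform label. Denote the states in the $r$-th runs by $(i_r,a_r)$ and $(i'_r,a_r)$.

Let $\tau$ be a uniform random injection, independent of the chains. If $a_1,\dots,a_N$ are distinct, choose $\tau'$ uniformly among the injections satisfying

$$\tau'(i'_r,a_r)=\tau(i_r,a_r),\qquad r=1,\dots,N.$$

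Otherwise choose $\tau'$ uniformly and independently. Then $\tau'$ too is uniform and independent of the chains.

Take $R'$ large. With probability at least $0.98$, the labels are distinct and the ranges of $\tau$ and $\tau'$ share only these $N$ symbols. On this event, the two observed trajectories coincide up to time $N$.

Suppose that, on this event, some tuple belongs to $A_\tau\cap A_{\tau'}$. It consists of distinct shared symbols, and its two sign sums add up to at least $m\mu$. Hence $2V\ge m\mu$, where $V$ is the number of $r\le N$ for which both runs are positive. By Markov's inequality and (13), this has probability at most

$$\frac{2+2Np}{m\mu}\le0.02+\frac{4N}{Km}\le0.06.$$

Thus, with probability at least $0.92$, the trajectories coincide and $A_\tau\cap A_{\tau'}=\emptyset$.

*Step 4: the program.* Enumerate the injections as $\tau_1,\dots,\tau_D$. Define a vector $y(\tau)$ by

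$$y_b(\tau)=\begin{cases}0&\text{if }\tau=\tau_b,\\2&\text{if }\tau\ne\tau_b\text{ and }A_\tau\cap A_{\tau_b}\ne\emptyset,\\4&\text{otherwise}.\end{cases}$$

For $y\in[-1,5]^D$, consider the staircase

$$\operatorname{St}(y)=\bigcup_{b=1}^D[0,10b+y_b]\times[0,10(D+1-b)].$$

Comparing the corners shows that $\Delta[\operatorname{St}(y),\operatorname{St}(y')]=\|y-y'\|_\infty$.

Choose $t>0$ so small that $2t<\alpha$, $\alpha+3Dt<1$ and $3Dt\max(m,N)\le0.01$. If the current symbol is $s$, generate $\xi^k$, using fresh independent randomness, as follows:

- with probability $t$ each, it is one of the $3D$ markers $(10b+y_b(\tau)+j,\ 10(D+1-b))$, where $1\le b\le D$ and $j\in\{-1,0,1\}$;
- with probability $\alpha-2t$, it is $(20D+s/R',\ 20D)$;
- with the remaining probability, it is $(s/R',\ 0)$.

The mixing coefficients remain at most $\rho^k$. Let $P_\tau$ be the marginal law, and let $\mathcal P=\{P_\tau\}$.

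For $j\in\{-1,0,1\}$, a point is feasible at level $\alpha+jt$ exactly when at least $2+j$ markers dominate it. A point dominated by markers with two different indices $b$ is dominated by all three markers with the larger index. Hence

$$X_{P_\tau}(\alpha+jt)=\operatorname{St}(y(\tau)-j\mathbf 1),\qquad j\in\{-1,0,1\}.\tag{14}$$

Given $m$ independent observations that contain no marker, read off their symbols. Put $\hat y_b=1$ if this tuple belongs to $A_{\tau_b}$, and $\hat y_b=3$ otherwise. With probability at least $0.94$, no marker occurs and the tuple belongs to $A_\tau$. In that case $\|\hat y-y(\tau)\|_\infty\le1$. By (14), the estimate $\operatorname{St}(\hat y)$ satisfies assertion 1.

For assertion 2, use the coupling of Step 3 with common additional randomness. With probability at least $0.91$, the two samples of length $N$ coincide and $A_\tau\cap A_{\tau'}=\emptyset$. Then $\|y(\tau)-y(\tau')\|_\infty=4$, so any estimate is at distance at least 2 from one of the two feasible sets.

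Both halves of the coupling have the same law. The probability of an error of at least 2, averaged over $\tau$, therefore exceeds $0.4$, and so it exceeds $0.4$ for some $\tau$. By (14), the inclusions (1) would force an error of at most 1, so they fail as well. □

**Proof of Corollary 2.** The upper bound is Theorem 2 with $N=\lceil2Cm\log(2m)\rceil$. The lower bound is Theorem 3, since $\rho$ may be decreased to at most $1/2$. □

**Remarks.**

1. The proofs of Theorems 1 and 2 apply without change to observations in any standard Borel space.
2. The upper bound concerns the information in the sample. We do not claim that the estimate can be computed efficiently.
3. The models of Theorem 3 depend on $m$ and do not satisfy the regularity assumptions of [6]. In a particular regular model the logarithm may be unnecessary.
4. Theorem 3 excludes a sample size $O(m)$ even if the permitted Hausdorff error is multiplied by any factor less than 2. Whether $O(m)$ observations always suffice with some larger constant factor is not decided here.
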